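# Boundary output feedback stabilization of Lipschitz semilinear heat equations from one sensor junction with an irrational angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation with a known, globally Lipschitz nonlinearity on a smooth bounded domain of $\mathbb R^d$. It is actuated on a boundary set of positive measure and measured on interior interfaces. Liu, Zhou, Han and Peng obtained exponential stabilization for $d\le3$ when the interfaces cut the domain into cells that are all small in terms of the Lipschitz constant. We show that, for every $d\ge2$, it suffices to measure near one point where two interfaces, or an interface and the boundary, meet at an angle $\theta$ with $\theta/\pi$ irrational. The same arbitrarily small sensor region serves every Lipschitz constant. With exact measurements, a nonlinear sampled-data controller brings the state to zero in any prescribed time. If $\theta/\pi$ satisfies Brjuno's condition, this can be done with a linear gain from measurement noise. Finitely many point sensors and actuators give any prescribed exponential rate. For each rational $\theta/\pi$, an interior junction can fail. Without a junction, one small cell suffices for exponential stabilization in every dimension.

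## 1. Introduction

### 1.1. Background

Boundary stabilizers for multidimensional parabolic equations are commonly built by modal decomposition. See [2, 3] for local results and [4] for output feedback of linear equations. For globally Lipschitz nonlinearities, the one-dimensional designs [5, 6] restrict the size of the Lipschitz constant $L$.

The closest work to ours is that of Liu, Zhou, Han and Peng [1]. They measure the state on all interfaces of a partition whose cells have volume at most a constant times $L^{-d/2}$. Their main theorem gives exponential stabilization for every $L$ when $d\le3$. By the isoperimetric inequality, the area of such a sensor network grows at least like $\sqrt L$.

The heat equation is observable from sets of positive measure [7], and from sets of dimension greater than $d-1$ [8]. Measurable sets have recently been treated for bounded space-time potentials [9, 10], and measurable subsets of nonanalytic boundaries for autonomous equations [11]. An interior hypersurface is a borderline case, because it may lie in the nodal set of a solution. Its size alone cannot guarantee observability.

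We use its shape instead. Nodal lines of planar eigenfunctions cross at rational multiples of $\pi$ [12], and two hyperplanes at an irrational angle form a uniqueness set for the Helmholtz equation [13]. Arithmetic conditions also govern pointwise observation in one dimension [14]. We prove a quantitative parabolic form of the angle principle, uniformly over bounded time-dependent potentials. To our knowledge this estimate is new.

### 1.2. Problem formulation

Let $\Omega\subset\mathbb R^d$ be bounded, connected and smooth. Let $\Gamma_1\subset\partial\Omega$ be measurable with positive surface measure. The plant is

$$
\begin{cases}
\partial_tz=\Delta z+f(z)&\text{in }\Omega,\\
z=U\ \text{ on }\Gamma_1,\qquad z=0&\text{on }\partial\Omega\setminus\Gamma_1,\\
z(0)=z^0\in L^2(\Omega),
\end{cases}\tag{1.1}
$$

where $f$ is known and $L$-Lipschitz, and $f(0)=0$. The measurement is

$$h=z|_\Sigma+\nu,\tag{1.2}$$

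where $\Sigma\subset\Omega$ is the sensor set and $\nu$ is a bounded noise.

For $d\ge2$, define the half-hyperplanes
$$\Pi_\vartheta=\{(\rho\cos\vartheta,\rho\sin\vartheta,x''):\rho>0,\ x''\in\mathbb R^{d-2}\}.$$
We say that $\Sigma$ has a *junction of angle* $\theta\in(0,\pi)$ at $x_*\in\overline\Omega$ if there is a $C^2$ diffeomorphism $\Phi$ from a closed ball $B$ centred at $0$ onto a neighbourhood of $x_*$, with $\Phi(0)=x_*$ and $D\Phi(0)$ orthogonal, such that one of the following holds.

- *Interior junction:* $\Phi(B)\subset\Omega$ and $\Sigma_*:=\Phi(B\cap(\Pi_0\cup\Pi_\theta))\subset\Sigma$.
- *Boundary junction:* $\Phi(B)\cap\Omega=\Phi(B\cap\{x_2>0\})$ and $\Sigma_*:=\Phi(B\cap\Pi_\theta)\subset\Sigma$.

Two $C^2$ interfaces meeting transversally have this form, as does one interface meeting $\partial\Omega$ transversally. To see this, use their defining functions as oblique coordinates. The ball $B$ may be arbitrarily small.

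For $N\ge1$ put $\Lambda(N)=\max_{1\le l\le N}|\sin l\theta|^{-1}$, where $l$ runs over integers. We consider three sensor conditions.

- **(J)** $d\ge2$, and $\Sigma$ has a junction with $\theta/\pi\notin\mathbb Q$.
- **(B)** (J) holds and $\sum_j2^{-j}\log\Lambda(2^j)<\infty$. This is Brjuno's condition [15] on $\theta/\pi$.
- **(C)** $d\ge1$, and $\Sigma\supset\partial\Omega_1\cap\Omega$ for one Lipschitz subdomain $\Omega_1$ whose first Dirichlet eigenvalue satisfies $\lambda_1(\Omega_1)>L$.

For almost every $\theta$, the Borel–Cantelli lemma gives $\Lambda(N)=O(N^2)$. In particular

$$\log\Lambda(N)=O(\sqrt N),\tag{1.3}$$

which implies the summability in (B). By the Berezin–Li–Yau inequality, the volume hypothesis of [1] implies (C) for *every* cell.

### 1.3. Novelties and Contributions

The main result is Theorem 13.

1. Under (J), the small piece $\Sigma_*$ replaces the whole sensor network of [1], for all $L$ and all $d\ge2$. Irrationality cannot be dropped for interior junctions (Proposition 10).
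2. Under (J) and with exact measurements, the state reaches zero in any prescribed time $T$. Under (B), the error caused by noise is linear in the noise. Under (1.3) the gain is at most $\exp(C(T^{-3}+L))$ for $T\le1$.
3. Finitely many point measurements and actuators give every exponential rate under (J), and every rate below $\lambda_1(\Omega_1)-L$ under (C). So the stabilization conclusion of [1] holds in every dimension, and only one cell has to be small.

Our controller is nonlinear and sampled. It is defined through an output-fitting problem and an open-loop control problem, whereas the control law of [1] is an explicit linear function of the observer state. No result of [1] is used below.

### 1.4. Organization

Section 2 proves observability from a junction and constructs the observer. Section 3 constructs the controller and closes the loop. Section 4 gives an example, and Section 5 concludes.

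### 1.5. Notation

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\mathbf n$ for the outward normal. The Dirichlet eigenpairs of $-\Delta$ are $(\lambda_j,\phi_j)$. Unless stated otherwise, $C,c>0$ depend only on $\Omega$, $\Gamma_1$ and the junction.

Let $\mathscr B(t):L^2(\Gamma_1)\to L^2(\Omega)$ be the adjoint of $\xi\mapsto-\partial_{\mathbf n}e^{t\Delta}\xi|_{\Gamma_1}$. It is compact, and the trace inequality gives $\|\mathscr B(t)\|\le Ct^{-3/4}$. For $U\in L^\infty_{\rm loc}([0,\infty);L^2(\Gamma_1))$, the solution of (1.1) is the unique $z\in C([0,\infty);L^2(\Omega))$ with

$$z(t)=e^{t\Delta}z^0+\int_0^t\big[\mathscr B(t-s)U(s)+e^{(t-s)\Delta}f(z(s))\big]ds.\tag{1.4}$$

## 2. State Estimation

### 2.1. Preliminaries

The difference of two solutions of (1.1) with the same input solves

$$\partial_tu=\Delta u+a(x,t)u\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\tag{2.1}$$

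with $|a|\le L$. We use the following known facts.

**Proposition 1.** *Let $u$ solve (2.1) with $a\in L^\infty$ and $u(0)\in L^2(\Omega)$.*

1. *For every nonempty open $\omega\subset\Omega$,*
$$\|u(T)\|\le\exp\!\big(C_\omega(1+T^{-1}+T\|a\|_\infty+\|a\|_\infty^{2/3})\big)\|u\|_{L^2(\omega\times(0,T))}.$$
2. *If $a\le0$, then $\|u(t)\|$ is nonincreasing, and for $t\le1$*
$$\|u(t)\|_{L^\infty(\Omega)}+\|\partial_{\mathbf n}u(t)\|_{L^\infty(\partial\Omega)}\le Ct^{-d-1}\|u(0)\|.$$
3. *For $t_0>0$, the solutions with $|a|\le L$ and $\|u(0)\|\le1$ are bounded and equicontinuous on $\overline\Omega\times[t_0,T]$.*

Part 1 is due to Fernández-Cara and Zuazua [16]. Part 2 follows from $|u(t)|\le e^{t\Delta}|u(0)|$ and Sobolev embedding. Part 3 is standard parabolic regularity [17].

Let $\mathcal V$ be the space of $v\in L^2(0,T;H^2\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega))$ that vanish near $t=0$ and $t=T$. Consider

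$$\mathcal P=\Delta-\partial_t+q(t)+a(x,t),\qquad |q|\le\mu^2,\quad|q'|\le\mu^3,\quad a^2\le\mu^3.\tag{2.2}$$

The next estimate is of Escauriaza–Vessella type [18], with a scale-invariant left side as in Bakri [19]. We prove it because we need the boundary term and the dependence on $\mu$.

**Lemma 2.** *Given $k_0$, there are $R_0\in(0,1)$ and $C$, depending only on $d$ and $k_0$, with the following property. Let $x_0,k\in\mathbb R^d$ with $|k|\le k_0$, and put*
$$r=|x-x_0|,\qquad\psi=\log r-2\sqrt r+k\cdot(x-x_0).$$
*If $0<\rho<R\le R_0$, $\alpha\ge C+\mu\sqrt R$, and $v\in\mathcal V$ is supported in $\{\rho\le r\le R\}$, then*
$$
\iint\Big(\frac\rho r+\frac rR\Big)\frac{e^{-2\alpha\psi}v^2}{r^2}\le C\iint r^2e^{-2\alpha\psi}|\mathcal Pv|^2+C\int_0^T\!\!\int_{\partial\Omega}r^2(\partial_{\mathbf n}\psi)_-\,e^{-2\alpha\psi}|\partial_{\mathbf n}v|^2 .
$$

*Proof.* Take $x_0=0$. Put $s=\sqrt r$, $\varphi=e^{-\alpha\psi}v$, and
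$$X=r^2\nabla\psi=(1-s)x+r^2k,\qquad b=\tfrac{d-2}2-\tfrac{d-1}2s,$$
$$\mathcal D\varphi=X\cdot\nabla\varphi+b\varphi,\qquad\mathcal D_0\varphi=x\cdot\nabla\varphi+\tfrac{d-2}2\varphi.$$
Then $e^{-\alpha\psi}\mathcal Pv=\mathcal S\varphi+\mathcal A\varphi+(\frac\alpha2r^{-3/2}+a)\varphi$, where
$$\mathcal S\varphi=\Delta\varphi+\alpha^2|\nabla\psi|^2\varphi+q\varphi,\qquad\mathcal A\varphi=2\alpha r^{-2}\mathcal D\varphi-\varphi_t.$$
Expanding the square gives

$$\iint r^2|\mathcal S\varphi+\mathcal A\varphi|^2\ge\iint r^2|\mathcal A\varphi|^2+4\alpha\iint\mathcal S\varphi\,\mathcal D\varphi-2\iint r^2\mathcal S\varphi\,\varphi_t.\tag{2.3}$$

Direct computation shows that
$$DX=(1-s)I-\frac s2\frac{x\otimes x}{r^2}+O(r),\qquad\tfrac12\operatorname{div}X-b=1-\tfrac34s+O(r),$$
$$X\cdot\nabla\log|\nabla\psi|^2=-2+s+O(r),\qquad\Delta b=O(r^{-3/2}).$$
Write $\mathcal E=|\nabla\varphi|^2+\alpha^2r^{-2}\varphi^2$. Rellich's identity and integration by parts give
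$$4\alpha\iint\mathcal S\varphi\,\mathcal D\varphi\ge\alpha\iint(s-Cr)\mathcal E-C\alpha\iint(r^{-3/2}+|q|)\varphi^2+2\alpha\int_0^T\!\!\int_{\partial\Omega}X\cdot\mathbf n\,|\partial_{\mathbf n}\varphi|^2.$$

The last term of (2.3) equals $4\iint\mathcal D_0\varphi\,\varphi_t+\iint r^2q'\varphi^2$. Substitute $\varphi_t=2\alpha r^{-2}\mathcal D\varphi-\mathcal A\varphi$ and use $r^{-2}|\mathcal D\varphi-\mathcal D_0\varphi|^2\le Cr\mathcal E$. This yields
$$4\iint\mathcal D_0\varphi\,\varphi_t\ge(4\alpha-4)\iint r^{-2}|\mathcal D_0\varphi|^2-\iint r^2|\mathcal A\varphi|^2-C\alpha\iint r\mathcal E.$$

Since $\alpha\ge\mu\sqrt R$, each of $\alpha|q|$, $r^2|q'|$ and $r^2(\frac\alpha2r^{-3/2}+a)^2$ is at most $C\alpha^3/r$. For small $R_0$ and large $\alpha$, all errors are therefore absorbed by $\alpha\iint s\mathcal E$. So the right side of the lemma bounds $\iint r^{-2}|\mathcal D_0\varphi|^2$.

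Finally, $\int r^{-j}\varphi\,\mathcal D_0\varphi=\frac{j-2}2\int r^{-j}\varphi^2$. Hence $\int r^{-j}\varphi^2\le4\int r^{-j}|\mathcal D_0\varphi|^2$ for $j=1,3$. As $\rho\le r\le R$ on the support, the lemma follows. ∎

For $v\in\mathcal V$, write $\|v\|_{y,r}$ for the norm in $L^2((\Omega\cap B_r(y))\times(0,T))$. Given $\delta>0$ with $\delta\ge\|\mathcal Pv\|_{L^2}$, set
$$M(y,r)=\|v\|_{y,r}+\delta.$$
For $r\le1$ we have

$$r\|\nabla v\|_{y,r/2}+r^2\|D^2v\|_{y,r/2}\le C(1+\mu\sqrt r)^2M(y,r).\tag{2.4}$$

The gradient bound follows by testing with $\chi^2v$ for a spatial cutoff $\chi$. The Hessian bound follows from $\|\Delta(\chi v)\|_{L^2}\le\|(\Delta-\partial_t)(\chi v)\|_{L^2}$ and elliptic regularity.

Let $\mathcal Y=\partial\Omega\cup\{x_*\}$, or $\mathcal Y=\partial\Omega$ if there is no junction.

**Lemma 3.** *There is $R_0\in(0,1)$, depending only on the geometry, such that the following hold for $R\le R_0$.*

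*(a) If $y\in\mathcal Y$ and $0<\rho\le R/8$, then*
$$\log\frac{M(y,2\rho)}{M(y,\rho)}\le C\Big(1+\mu\sqrt R+\log\frac{M(y,R)}{M(y,R/8)}\Big).$$

*(b) If $y\in\partial\Omega$, $n\ge1+\mu\sqrt R$ and $M(y,R)\le e^nM(y,R/20)$, then*
$$M(y,R)\le e^{Cn}\big(\delta+R^{3/2}\|\partial_{\mathbf n}v\|_{L^2((\partial\Omega\cap B_{R/2}(y))\times(0,T))}\big).$$

*Proof.* For small $R_0$, we have $2^{-\alpha/4}\le r^\alpha e^{-\alpha\psi}\le2^{\alpha/4}$ when $r\le R_0$.

(a) Take $x_0=y$. At an interior point take $k=0$ and $R_0<\operatorname{dist}(y,\partial\Omega)$. At a boundary point take $k=k_0\mathbf n(y)$. Since $|(x-y)\cdot\mathbf n(x)|\le Cr^2$ on $\partial\Omega$, a large fixed $k_0$ gives $\partial_{\mathbf n}\psi\ge0$ near $y$. So there is no boundary term.

Apply Lemma 2 to $\chi v$, where $\chi=1$ on $\{\rho/2\le r\le R/4\}$ and $\chi$ is supported in $\{\rho/4\le r\le R/2\}$. Using (2.4), and omitting $y$ from the notation, we get
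$$\frac{M(2\rho)}{\rho(2\rho)^\alpha}+\frac{M(R/8)}{R(R/8)^\alpha}\le C\alpha^22^{\alpha/2}\Big[\frac{M(\rho)}{\rho(\rho/4)^\alpha}+\frac{M(R)}{R(R/4)^\alpha}\Big].$$
Choose $\alpha$ to be a large multiple of $1+\mu\sqrt R+\log(M(R)/M(R/8))$. The last term is then absorbed, leaving $M(2\rho)\le e^{C\alpha}M(\rho)$.

(b) Take $k=0$ and $x_0=y+\frac R{20}\mathbf n(y)$, so that $r\ge R/20$ on $\Omega$. Let $\chi=1$ on $B_{R/4}(y)$, with support in $B_{R/2}(y)$. Then $r\le R/10$ on $B_{R/20}(y)$, and $r\ge R/5$ on the support of $\nabla\chi$. Lemma 2 gives
$$M(y,R/20)\le C\alpha^22^{-\alpha/2}M(y,R)+C4^\alpha\big(\delta+R^{3/2}\|\chi\,\partial_{\mathbf n}v\|_{L^2(\partial\Omega\times(0,T))}\big).$$
Choose $\alpha$ to be a large multiple of $n$. ∎

We next localize in time. The point is that a solution decaying at rate at most $N^2$ has spatial doubling index only $O(N)$.

**Lemma 4.** *Let $0<T\le1$ and $N\ge\max(L^{2/3},C_0/T)$, with $C_0$ large. Let $u$ solve (2.1) with $-2L\le a\le0$, and suppose that*

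$$\|u(T)\|>e^{-TN^2}\|u(0)\|.\tag{2.5}$$

*Put $w(t)=\exp(-64N^2(t-T/2)^2/T)$, and normalize $u$ so that $\max_{[0,T]}w(t)\|u(t)\|=1$. Let $v=\zeta wu$, where $\zeta\in C_c^\infty((T/8,7T/8);[0,1])$ equals $1$ on $[T/4,3T/4]$ and $|\zeta'|\le C/T$. Then (2.2) holds with $q=w'/w$ and $\mu=8N$, and:*

*(a) $\|u(T)\|\le1$ and $\|\mathcal Pv\|_{L^2}\le e^{-2TN^2}$.*

*(b) $w(t)(\|u(t)\|_{L^\infty}+\|\partial_{\mathbf n}u(t)\|_{L^\infty})\le N^C$ for $T/16\le t\le T$.*

*(c) For every $\delta\ge e^{-2TN^2}$, $y\in\mathcal Y$ and $r\le R_0/8$,*
$$M(y,2r)\le e^{CN}M(y,r),\qquad M(y,r)\ge r^{CN}.$$

*Proof.* The bounds (2.2) are immediate. By monotonicity, $\|u(T)\|\le\|u(T/2)\|\le1$. Hence (2.5) gives $\|u(t)\|<e^{TN^2}$ for all $t$. Now $\mathcal Pv=-\zeta'wu$, and $w\le e^{-4TN^2}$ on the support of $\zeta'$. This proves (a).

For (b), apply Proposition 1(2) on $[t-N^{-2},t]$, where $w$ changes by a bounded factor.

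The maximum of $w\|u\|$ is attained at some $t_*$ with $w(t_*)>e^{-TN^2}$, so $|t_*-T/2|<T/8$. On $[t_*-1/N,t_*]$ we have $\zeta=1$, and $w$ changes by a factor at most $e^{64N}$. Proposition 1(1) on this interval gives $\|v\|_{L^2(\omega\times(0,T))}\ge e^{-C_\omega N}$.

Each set $\Omega\cap B_{R_0/8}(y)$ contains one of finitely many fixed balls $\omega$. Thus $M(y,R_0/8)\ge e^{-CN}+\delta$, while $M(y,R_0)\le1+\delta$. Lemma 3(a) gives the first inequality of (c), and iteration gives the second. ∎

### 2.2. Observability from a Junction

We magnify the junction in self-similar variables, as in the unique continuation arguments of Poon [20] and Chen [21]. Let $\|\cdot\|_\gamma$ be the $L^2(\mathbb R^d)$ norm with weight $e^{-|\xi|^2/2}$, and let $H^1_\gamma$ be the corresponding Sobolev space. Let $\|\cdot\|_\Pi$ be the $L^2$ norm on $\Pi=\Pi_0\cup\Pi_\theta$ with the same weight. The one-dimensional trace inequality gives

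$$\|P\|_\Pi^2\le C\|P\|_\gamma\|P\|_{H^1_\gamma}.\tag{2.6}$$

The operator $\mathcal H=-\Delta+\xi\cdot\nabla$ is self-adjoint for $\|\cdot\|_\gamma$, with eigenvalues $0,1,2,\dots$. Its $j$-th eigenspace is spanned by the products of Hermite polynomials of total degree $j$.

**Lemma 5.** *Let $\theta/\pi\notin\mathbb Q$ and $N\ge1$. If $\mathcal HP=jP$ with $j\le N$, then $\|P\|_\gamma\le C\sqrt N\,\Lambda(N)\|P\|_\Pi$.*

*Proof.* Expansion in Hermite polynomials of $\xi''$ is orthogonal for both norms, so we may assume $d=2$. Since $P(-\xi)=(-1)^jP(\xi)$, the norm on a ray controls the norm on the line containing it.

Write $P=\sum_lc_lH_{j-l}(\xi_1)H_l(\xi_2)$, with $H_l$ orthonormal for the standard Gaussian measure. We have $H_l(0)=0$ for odd $l$, and $H_{2i}(0)^2=4^{-i}\binom{2i}i\ge(2i+1)^{-1}$. So the trace on $\{\xi_2=0\}$ controls the part of $P$ that is even in $\xi_2$.

Let $R_\vartheta$ be the reflection across the line containing $\Pi_\vartheta$. By rotation invariance,
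$$\|P+P\circ R_\vartheta\|_\gamma\le\epsilon:=C\sqrt N\|P\|_\Pi\qquad(\vartheta=0,\theta).$$
Thus $\|P-P\circ R_0R_\theta\|_\gamma\le2\epsilon$, and $R_0R_\theta$ is a rotation through the angle $2\theta$.

Let $P=\sum_{|l|\le j}P_l$ be the Fourier expansion in the polar angle. We obtain $\sum_l\sin^2(l\theta)\|P_l\|_\gamma^2\le\epsilon^2$, so $\|P-P_0\|_\gamma\le\Lambda(N)\epsilon$. Also $2P_0$ is the angular mean of $P+P\circ R_0$, so $2\|P_0\|_\gamma\le\epsilon$. ∎

We also need an elementary inequality. There is an absolute constant $c_0>0$ such that, for $n\in\mathbb R$ and $m\ge1$,

$$\Big(\sum_{|j-n|\le m}|c_j|^2\Big)^{1/2}\le e^{c_0m}\Big\|\sum_{|j-n|\le m}c_je^{(n-j)\sigma}\Big\|_{L^2(-1,1)},\tag{2.7}$$

where $j$ runs over integers. Up to a factor between $e^{-m}$ and $e^m$, the sum is a polynomial of degree at most $2m$ in $e^{-\sigma}$. Expand it in the Legendre polynomials of $[e^{-1},e]$, whose coefficients grow at most exponentially with the degree.

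The next proposition is the central estimate.

**Proposition 6.** *Assume (J). There are $C_1,C_*\ge1$ such that the following holds with*
$$\Theta(N)=\sqrt N+\log\Lambda(C_1N).$$
*Let $0<T\le1$, $N\ge\max(1,L^{2/3})$ and $TN\ge C_*\Theta(N)$. Every solution of (2.1) with $-2L\le a\le0$ satisfies*

$$\|u(T)\|\le e^{-TN^2}\|u(0)\|\qquad\text{or}\qquad\|u(T)\|\le e^{C_*N\Theta(N)}\|u\|_{L^2(\Sigma_*\times(0,T))}.\tag{2.8}$$

*Proof.* Suppose the first alternative fails. Use the normalization of Lemma 4, with $\delta=e^{-2TN^2}$. By Lemma 4(c), there is $C_2\ge1$ such that
$$M(x_*,\tfrac12e^{-3S})\ge e^{-C_2NS}$$
for every $S$ above a geometric constant. Fix, in this order,
$$C_1=4C_2+1,\qquad J=2c_0+14,\qquad m=\sqrt{8C_2J}\,\Theta(N),\qquad S=Jm,\qquad\kappa=2C_2N/S.$$
Then $N\le S^2$, $\kappa(J+1)^2\le m$ and $\Lambda(C_1N)\le e^m$.

The constant $C_*$ is chosen last. Taking it large ensures that $m\le N$, that $\delta\le\frac12e^{-C_2NS}$, and that $m$ is as large as we need. In particular, each factor $CS^C$ below is at most $e^m$.

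*Step 1: self-similar variables.* Since $T\le1$, there is $t_1\in(T/8,7T/8)$ with
$$w(t_1)\|u(t_1)\|_{L^2(\Omega\cap B_{e^{-3S}/2}(x_*))}\ge\tfrac12e^{-C_2NS}.$$
Put $\bar u=u\circ\Phi$. At a boundary junction, extend $\bar u$ oddly in $x_2$. This preserves $H^2$ regularity, and then $\bar u=0$ on $\Pi_0$. Since $D\Phi(0)$ is orthogonal,
$$|\partial_t\bar u-\Delta\bar u|\le C(|x||D^2\bar u|+|\nabla\bar u|)+2L|\bar u|.$$
For $|\xi|<3S^2$ and $S\le s\le5S$, define
$$p(\xi,s)=w(t_1)\,\bar u\big(e^{-s}\xi,\ t_1+\tfrac12e^{-6S}-\tfrac12e^{-2s}\big).$$
The times involved are within $N^{-2}$ of $t_1$, so $|p|\le S^C$ by Lemma 4(b). Since $L\le S^3$,

$$|\partial_sp+\mathcal Hp|\le Ce^{-s}\big(|\xi||D^2p|+|\nabla p|+|p|\big).\tag{2.9}$$

Let $y(s)=\|\mathbf 1_{\{|\xi|<3S^2\}}p(\cdot,s)\|_\gamma$. Then $y\le S^C$ and $y(3S)\ge ce^{-C_2NS}$.

*Step 2: choice of a scale.* Let $s_0$ maximize $y(s)e^{-\kappa(s-3S)^2}$ on $[S,5S]$, and put $Y=y(s_0)$. Since $\kappa S^2=2C_2NS$, the bounds on $y$ give $|s_0-3S|<S$ and $Y\ge ce^{-C_2NS}$.

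Put $n=2\kappa(3S-s_0)$, so that $|n|\le4C_2N$. Maximality gives

$$e^{n\sigma}y(s_0+\sigma)\le e^{\kappa\sigma^2}Y\le e^mY\qquad(|\sigma|\le J+1).\tag{2.10}$$

Choose $\chi\in C_c^\infty(B_2;[0,1])$ equal to $1$ on $B_1$, and set
$$W(\xi,\sigma)=Y^{-1}e^{n\sigma}\chi(\xi/S^2)\,p(\xi,s_0+\sigma),\qquad F=\partial_\sigma W+(\mathcal H-n)W.$$
We claim that

$$
\begin{gathered}
\tfrac12\le\|W(0)\|_\gamma\le1,\qquad\|W(\pm J)\|_\gamma\le e^m,\\
\|W\|_{L^2(-J,J;H^1_\gamma)}\le e^{2m},\qquad\|F\|_{L^2(-J,J;L^2_\gamma)}\le e^{(2-J)m}.
\end{gathered}\tag{2.11}
$$

Cover the region $|\xi|\le2S^2$, $|\sigma|\le J$ by parabolic cylinders in $(x,t)$ of radius $\rho=S^{-2}e^{-s_0}$ whose doubles have bounded overlap. We have $L\rho^2\le1$. The local interior and boundary $L^2$ estimates for (2.1) therefore bound $\rho\nabla\bar u$ and $\rho^2D^2\bar u$ on each cylinder by $C\bar u$ on its double, in $L^2$ norm.

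On a doubled cylinder, $\xi$ varies by $O(S^{-2})$ and $\sigma$ by $O(S^{-4})$. So $e^{-|\xi|^2/2}$ and $e^{n\sigma}$ vary by bounded factors. Summing and using (2.10), we find that
$$Y^{-1}e^{n\sigma}(|p|+|\nabla p|+|D^2p|)$$
has weighted $L^2$ norm at most $CS^4e^m$ on the region. By (2.9), this controls all terms in (2.11) except the cutoff errors.

Those errors involve only $p$ and $\nabla p$ on $\{|\xi|\ge S^2\}$, where their unweighted $L^2$ norms are at most $CS^C$. Their contribution is at most
$$CS^CY^{-1}e^{|n|J}e^{-S^4/4}\le e^{CS^3-S^4/4}\le e^{-S}.$$
This proves (2.11).

*Step 3: reduction to $O(m)$ eigenvalues.* Let $P_j$ be the projection of $W(0)$ onto the $j$-th eigenspace of $\mathcal H$, and put
$$W^0(\sigma)=\sum_{j\ge0,\ |j-n|\le m}e^{(n-j)\sigma}P_j.$$
Apply Duhamel's formula forward from $-J$ to the modes $j>n+m$, backward from $J$ to the modes $j<n-m$, and from $0$ to the remaining modes. By (2.11),
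$$\|W(\sigma)-W^0(\sigma)\|_\gamma\le e^{(4-J)m}\qquad(|\sigma|\le1).$$
In particular $\|W^0(0)\|_\gamma\ge\frac14$.

Every degree in $W^0$ is at most $C_1N$, so $\|W-W^0\|_{L^2(-1,1;H^1_\gamma)}\le e^{3m}$. Write $\|\cdot\|_*$ for the weighted norm of $L^2(\Pi\times(-1,1))$. Then (2.6) gives
$$\|W-W^0\|_*\le e^{(4-J/2)m}.$$

*Step 4: observation.* Apply Lemma 5 to each $P_j$, and then (2.7) at each point of $\Pi$. By the choice of $J$,
$$\tfrac14\le\|W^0(0)\|_\gamma\le e^{(c_0+2)m}\|W^0\|_*\le e^{(c_0+2)m}\|W\|_*+e^{-m}.$$
Hence $\|W\|_*\ge e^{-Cm}$.

On the other hand, $w\le1$, $Y^{-1}e^{|n|}\le e^{CNS}$, and the Jacobians are at most $e^{CS}$. Therefore
$$\|W\|_*\le e^{CNS}\|u\|_{L^2(\Sigma_*\times(0,T))}.$$
Since $\|u(T)\|\le1$ and $S\le C\Theta(N)$, the second alternative in (2.8) follows. ∎

**Theorem 7.** *Assume (J), and let $0<T\le1$. For every $\varepsilon>0$ there is $K$ such that every solution of (2.1) with $|a|\le L$ satisfies*

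$$\|u(T)\|\le K\|u\|_{L^2(\Sigma_*\times(0,T))}+\varepsilon\|u(0)\|.\tag{2.12}$$

*Under (B), one may take $\varepsilon=0$. Under (1.3), one may take $\varepsilon=0$ and $K=\exp(C(T^{-3}+L))$.*

*Proof.* Replacing $u$ by $e^{-Lt}u$ costs a factor $e^{LT}$. So we may assume $-2L\le a\le0$.

Let $q_i$ be the continued fraction denominators of $\theta/\pi$. For $1\le l<q_i$ we have $\operatorname{dist}(l\theta/\pi,\mathbb Z)\ge1/(2q_i)$, so $\Lambda(q_i-1)\le q_i$. Hence $\Theta(N)/N\to0$ along $N=(q_i-1)/C_1$. Proposition 6 applies to arbitrarily large $N$, which proves (2.12).

Under (B) we iterate in the manner of Lebeau and Robbiano [22]. Put
$$N_j=2^jN_0,\qquad T_j=2C_*\Theta(N_{j+1})/N_j.$$
Condition (B) implies that $\sum_jT_j\to0$ as $N_0\to\infty$. Choose $N_0\ge\max(1,L^{2/3})$ with $\sum_jT_j\le T$. Set $t_0=T$ and $t_{j+1}=t_j-T_j$, and apply Proposition 6 on $(t_{j+1},t_j)$ with $N=N_j$.

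If the first alternative holds for every $j$, then $u(T)=0$. Otherwise, at the first index $j$ where it fails,
$$\|u(T)\|\le\exp\Big(C_*N_j\Theta(N_j)-\sum_{i<j}T_iN_i^2\Big)\|u\|_{L^2(\Sigma_*\times(0,T))}.$$
For $j\ge1$ we have $T_{j-1}N_{j-1}^2=C_*N_j\Theta(N_j)$. So the exponent never exceeds $C_*N_0\Theta(N_0)$.

Under (1.3), $\Theta(N)\le C\sqrt N$, and we may take $N_0=C(T^{-2}+L^{2/3})$. ∎

### 2.3. Observer Design

For $\tau>0$ let $I_\tau=[\min(\tau/2,1),\tau]$. For $\mathcal Z\subset\Sigma\times I_\tau$ put $|h|_{\mathcal Z}=\sup_{\mathcal Z}|h|$. Call $(\tau,\mathcal Z,K,\varepsilon)$ *admissible* if

$$\|u(\tau)\|\le K|u|_{\mathcal Z}+\varepsilon\|u(0)\|\tag{2.13}$$

for all solutions of (2.1) with $|a|\le L$.

**Lemma 8.** *Admissible data exist in each of the following cases.*

1. *Under (B), for any $\tau\le1$, with $\mathcal Z=\Sigma_*\times I_\tau$ and $\varepsilon=0$.*
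2. *Under (J), for any $\tau\le1$ and $\varepsilon>0$, with a finite set $\mathcal Z\subset\Sigma_*\times I_\tau$.*
3. *Under (C), for any $\tau\ge2$, with a finite set $\mathcal Z$ and $\varepsilon=C'e^{-(\lambda_1(\Omega_1)-L)\tau}$, where $C'$ is independent of $\tau$.*

*Proof.* First allow infinite $\mathcal Z$. Cases 1 and 2 are then Theorem 7 on $(\tau/2,\tau)$.

In case 3, let $\omega_1=\lambda_1(\Omega_1)-L$ and $b=|u|_{\Sigma\times I_\tau}$. For almost every $t\in[1,\tau]$, the functions $u_\pm=(\pm u-b)_+$ belong to $H_0^1(\Omega_1)$. Testing with them gives
$$\tfrac12\tfrac d{dt}\|u_\pm\|^2_{L^2(\Omega_1)}\le-\omega_1\|u_\pm\|^2_{L^2(\Omega_1)}+Lb\,|\Omega_1|^{1/2}\|u_\pm\|_{L^2(\Omega_1)}.$$
Thus $\|u(t)\|_{L^2(\Omega_1)}\le C'(b+e^{-\omega_1t}\|u(0)\|)$. Now apply Proposition 1(1) on $(\tau-1,\tau)$ with $\omega=\Omega_1$.

Finally, let $\eta>0$. By Proposition 1(3), a sufficiently fine finite net $\mathcal Z'\subset\mathcal Z$ satisfies $|u|_{\mathcal Z}\le|u|_{\mathcal Z'}+\eta\|u(0)\|$. So $\mathcal Z$ can be made finite at the cost of an arbitrarily small increase in $\varepsilon$. ∎

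The observer is of moving horizon type [23]. It uses a record $h$ collected on $[0,\tau]$ while $U=0$. Let $z_\xi$ be the uncontrolled solution with initial state $\xi$. For admissible data, put
$$\mathcal J(\xi)=K|z_\xi-h|_{\mathcal Z}+\varepsilon\|\xi\|.$$
The estimate $\hat z$ of $z(\tau)$ is defined as follows.

- If $\inf\mathcal J>0$, choose $\xi$ with $\mathcal J(\xi)\le2\inf\mathcal J$, and set $\hat z=z_\xi(\tau)$.
- If $\inf\mathcal J=0$, set $\hat z=\lim_iz_{\xi_i}(\tau)$ for a minimizing sequence $(\xi_i)$.

**Theorem 9.** *For admissible data, $\hat z$ is well defined and*

$$\|\hat z-z(\tau)\|\le3\big(K|\nu|_{\mathcal Z}+\varepsilon\|z(0)\|\big).\tag{2.14}$$

*Moreover, if (J) holds, $\tau\le1$ and $\nu=0$, then every $\xi$ with $z_\xi=h$ on $\Sigma_*\times I_\tau$ satisfies $z_\xi(\tau)=z(\tau)$.*

*Proof.* By (2.13), $\|z_\xi(\tau)-z_{\xi'}(\tau)\|\le\mathcal J(\xi)+\mathcal J(\xi')$. This proves that the limit exists when $\inf\mathcal J=0$. Taking $\xi'=z(0)$ gives $\|\hat z-z(\tau)\|\le3\mathcal J(z(0))$ in both cases, which is (2.14). For the last assertion, apply Lemma 8(2) to $z_\xi-z$ and let $\varepsilon\to0$. ∎

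### 2.4. Limits on Sensor Placement

**Proposition 10.** *Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$.*

1. *Let $\theta/\pi$ be rational and $\Sigma=\Omega\cap\overline{\Pi_0\cup\Pi_\theta}$. For some linear $f$, no controller using only (1.2) drives every initial state to zero, even asymptotically.*
2. *The same holds for $\Sigma=\Omega\cap\{x_2=0\}$, with $f(z)=Lz$ and $L$ equal to the first eigenvalue of the half ball. So the inequality in (C) must be strict.*

*Proof.* Let $\theta=\pi p/q$ with positive integers $p,q$. Let $\sqrt\lambda$ be the first positive zero of the Bessel function $J_{q+d/2-1}$. Then
$$\phi(x)=|x|^{1-d/2-q}J_{q+d/2-1}(\sqrt\lambda\,|x|)\operatorname{Im}(x_1+ix_2)^q$$
is a Dirichlet eigenfunction with eigenvalue $\lambda$, and it vanishes on $\Sigma$. Take $f(z)=\lambda z$. If $(z,U)$ is a closed-loop trajectory, so is $(z+\phi,U)$, because the measurements agree. The two states cannot both tend to zero.

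For part 2 take $q=1$. Then $\phi$ has one sign on each half ball, so $\lambda$ is the first eigenvalue there. ∎

## 3. Controller Design

### 3.1. Preliminaries

To allow every $\Gamma_1$ of positive measure, as in [1], we need the following inequality. Related results on measurable sets are in [7, 9, 10, 11], and we claim no priority for this ingredient. We derive it from Lemma 3 by the subdivision method of Logunov and Malinnikova [24].

**Proposition 11.** *For $0<T\le1$, every solution of (2.1) with $|a|\le L$ satisfies*
$$\|u(T)\|\le K_T\|\partial_{\mathbf n}u\|_{L^1(\Gamma_1\times(0,T))},\qquad K_T=\exp\!\big(C(T^{-1}+LT+L^{2/3})\big).$$

*Proof.* It suffices to prove the alternative (2.8) for this observation with $\Theta\equiv1$. The iteration in Theorem 7 then applies with $N_0=C(T^{-1}+L^{2/3})$.

Work in the setting of Lemma 4, with
$$\delta=e^{-2TN^2}+\|\partial_{\mathbf n}v\|_{L^2(\Gamma_1\times(0,T))}.$$
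We shall prove

$$\delta\ge e^{-CN}.\tag{3.1}$$

When $TN\ge C_*$ with $C_*$ large, (3.1) gives a lower bound of the same form for the second summand of $\delta$. Since $|\partial_{\mathbf n}v|\le N^C$, such a bound also holds in $L^1$, as required.

For $d=1$, (3.1) follows directly from Lemmas 3(b) and 4(c). Assume $d\ge2$.

*Step 1: boundary cubes.* Choose a small boundary chart $\Psi(\xi)=(\xi,g(\xi))$ with $|\nabla g|\le1$, in which $\Omega$ lies above the graph. Choose a cube $Q_0\subset\mathbb R^{d-1}$ well inside the chart, of side at most $R_0/(32d)$, such that $E=Q_0\cap\Psi^{-1}(\Gamma_1)$ has positive measure. Put $\beta=|E|/(2|Q_0|)$.

For a subcube $Q$ of side $\ell$, let $y_Q$ be the image of its centre, and set
$$M(Q)=M(y_Q,4d\ell),\qquad\mathcal N(Q)=1+\mu\sqrt\ell+\sup_{y\in\Psi(Q),\ r\le4d\ell}\log\frac{M(y,2r)}{M(y,r)}.$$
Divide each cube into $A^{d-1}$ equal children $Q'$, where $A$ is a large integer. Then

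$$\mathcal N(Q')\le\mathcal N(Q),\qquad M(Q)\le e^{C\mathcal N(Q)\log A}M(Q').\tag{3.2}$$

Let $Z(\xi,t)=\nabla v(\Psi(\xi),t)$, so that $|Z|=|\partial_{\mathbf n}v|$. Write $\|\cdot\|_Q$ for the norm of $L^2(Q\times(0,T))$, and $Z_{Q'}(t)$ for the spatial mean over $Q'$. Apply the trace and Poincaré inequalities in the boxes above the cubes, with height equal to the side length. Together with (2.4), they give

$$
\ell^{3/2}\|Z\|_Q\le C\mathcal N(Q)^2M(Q),\qquad
\ell^3\sum_{Q'}\|Z-Z_{Q'}\|_{Q'}^2\le\frac CA\mathcal N(Q)^4M(Q)^2.\tag{3.3}
$$

Lemma 3(b), with $R=\ell$, gives

$$M(Q)\le e^{C\mathcal N(Q)}\big(\delta+\ell^{3/2}\|Z\|_Q\big).\tag{3.4}$$

The constants in (3.2)–(3.4) do not depend on $A$.

*Step 2: one subdivision.* We claim that there are $A$ and $C_3$ with the following property. If every child of $Q$ satisfies $|E\cap Q'|\ge\beta|Q'|$ and $\mathcal N(Q')>\mathcal N(Q)/2$, then $M(Q)\le C_3\delta$.

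Write $\mathcal N=\mathcal N(Q)$, and suppose first that $\mathcal N$ and $A$ exceed large fixed constants. For each child there are $y\in\Psi(Q')$ and $r\le4d\ell/A$ with $\log(M(y,2r)/M(y,r))\ge\mathcal N/4$.

Let $p$ be the largest integer with $8^{p+1}d\le\sqrt A$. For $R=8^{i+1}d\ell/A$ with $1\le i\le p$, we have $\mu\sqrt R\le A^{-1/4}\mathcal N$. So Lemma 3(a) forces $M(y,R)\ge e^{c\mathcal N}M(y,R/8)$. Multiplying these inequalities gives
$$\delta\le M(Q')\le e^{-cp\mathcal N}M(Q).$$
Apply the first inequality of (3.3) to the children, and then (3.4) to $Q$. This yields $cp\mathcal N\le C(\mathcal N+p)$, which is impossible when both $\mathcal N$ and $p$ are large. Hence $\mathcal N\le n_0$ for all large $A$, with $n_0$ independent of $A$.

The density assumption gives
$$\|Z\|_{Q'}\le\beta^{-1/2}\big(2\|Z-Z_{Q'}\|_{Q'}+\|Z\|_{E\cap Q'}\big).$$
Sum the squares and use (3.3), (3.4) and $\|Z\|_E\le\delta$. We obtain
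$$M(Q)\le C(n_0,\beta)\big(A^{-1/2}M(Q)+\delta\big).$$
A large fixed $A$ proves the claim.

*Step 3: iteration.* Call $Q$ *active* if $|E\cap Q|\ge\beta|Q|$ and $M(Q)>C_3\delta$. Let $\mathcal F_k$ consist of the cubes of generation $k$ that are active together with all their ancestors. By Step 2, every active cube has a child that is inactive or has at most half its index $\mathcal N$. Hence
$$\sum_{Q\in\mathcal F_k}\mathcal N(Q)|Q|\le(1-\tfrac12A^{1-d})^k\,\mathcal N(Q_0)|Q_0|.$$
The function $\mathcal G=\sum_k\sum_{Q\in\mathcal F_k}\mathcal N(Q)\mathbf 1_Q$ therefore has integral at most $C\mathcal N(Q_0)$. As $\mathcal N\ge1$, almost every point lies in a first inactive cube.

These cubes are disjoint, so those with $|E\cap Q|<\beta|Q|$ cover at most half of $E$. Some point therefore has $\mathcal G\le C\mathcal N(Q_0)$ and a first inactive cube with $M(Q)\le C_3\delta$. Applying (3.2) along its chain of cubes gives $M(Q_0)\le e^{C\mathcal N(Q_0)}\delta$.

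By Lemma 4(c), $\mathcal N(Q_0)\le CN$ and $M(Q_0)\ge e^{-CN}$. This proves (3.1). ∎

### 3.2. State Feedback Control

Let $\mathscr P_n$ be the orthogonal projection of $L^2(\Gamma_1)$ onto the span of $\partial_{\mathbf n}\phi_1,\dots,\partial_{\mathbf n}\phi_n$. These are the actuator shapes used in [1].

**Theorem 12.** *For $0<\tau_c\le1$ and $\xi\in L^2(\Omega)$, there is an input $\mathcal K(\xi)$ that steers (1.1) from $\xi$ to $0$ in time $\tau_c$, with*
$$\|\mathcal K(\xi)\|_{L^\infty(\Gamma_1\times(0,\tau_c))}\le K_{\tau_c}\|\xi\|.$$
*With the input $\mathscr P_n\mathcal K(\xi)$ instead, the final state has norm at most $\eta_n\|\xi\|$, where $\eta_n=Ce^{L\tau_c}K_{\tau_c}\lambda_{n+1}^{-1/4}$.*

*Proof.* We use the classical duality and fixed point argument; see [25]. Let $z_{a,U}$ solve (1.4) with initial state $\xi$ and with $f(z)$ replaced by $az$. For Dirichlet solutions of $-\varphi_t=\Delta\varphi+a\varphi$,
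$$\langle z_{a,U}(\tau_c),\varphi(\tau_c)\rangle=\langle\xi,\varphi(0)\rangle-\int_0^{\tau_c}\!\!\int_{\Gamma_1}U\,\partial_{\mathbf n}\varphi.$$
Let $|a|\le L$. Proposition 11, with time reversed, and the Hahn–Banach theorem give $U$ with $\|U\|_\infty\le K_{\tau_c}\|\xi\|$ and $z_{a,U}(\tau_c)=0$.

The set $\mathcal X=\{(a,U):\|a\|_\infty\le L,\ \|U\|_\infty\le K_{\tau_c}\|\xi\|\}$ is convex. It is compact and metrizable in the weak-star topology. Both kernels in (1.4) are integrable functions with values in the compact operators. So the corresponding convolutions are compact from $L^\infty$ in time into $C([0,\tau_c];L^2(\Omega))$. It follows that $(a,U)\mapsto z_{a,U}$ is continuous from $\mathcal X$ into that space.

The correspondence
$$(a,U)\mapsto\{(a',U')\in\mathcal X:\ a'z_{a,U}=f(z_{a,U}),\ \ z_{a,U'}(\tau_c)=0\}$$
therefore has a closed graph. Its values are nonempty and convex. The Kakutani–Fan–Glicksberg theorem gives a fixed point, and we let $\mathcal K(\xi)$ be its second component.

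Finally, $(I-\mathscr P_n)\mathscr B(t)^*$ annihilates $\phi_1,\dots,\phi_n$. Thus
$$\|\mathscr B(t)(I-\mathscr P_n)\|\le Ct^{-3/4}e^{-\lambda_{n+1}t/2}.$$
The integral of this bound is at most $C\lambda_{n+1}^{-1/4}$. Gronwall's inequality in (1.4) completes the proof. ∎

### 3.3. Output Feedback Control

The controller alternates between sensing for a time $\tau$ and actuating for a time $\tau_c\le1$. With $T=\tau+\tau_c$, the $k$-th period is as follows.

1. On $[kT,kT+\tau)$, set $U=0$ and record the measurement.
2. At time $kT+\tau$, compute the estimate $\hat z_k$ of Section 2.3.
3. On $[kT+\tau,(k+1)T)$, apply $\mathcal K(\hat z_k)$, or its projection $\mathscr P_n\mathcal K(\hat z_k)$.

The selections in these steps are fixed once and for all. Each input segment is determined before it is applied, so the closed loop has a unique global solution.

**Theorem 13.** *Let $\Omega\subset\mathbb R^d$ be bounded, connected and smooth, and let $\Gamma_1$ have positive surface measure. Let $f$ be known and $L$-Lipschitz, with $f(0)=0$ and $L$ arbitrary. There are controllers of the above form with the following properties for all $z^0\in L^2(\Omega)$.*

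*(i) Assume (J), and let $0<T\le1$. The controller measures only on $\Sigma_*$. If $\nu=0$, then $z(t)=0$ for $t\ge T$, and*
$$\sup_{t\ge0}\|z(t)\|+\|U\|_{L^\infty}\le\exp\!\big(C(T^{-1}+LT+L^{2/3})\big)\|z^0\|.$$

*(ii) Under (B), the controller in (i) can be chosen so that, for some constant $G$ and every bounded noise,*
$$\|z(t)\|\le G\sup|\nu|\qquad(t\ge T).$$
*Under (1.3), hence for almost every angle, one may take $G=\exp(C(T^{-3}+L))$.*

*(iii) Assume either (J) and $\omega>0$, or (C) and $0<\omega<\lambda_1(\Omega_1)-L$. The controller uses finitely many point values of $h$ per period and finitely many actuators $\partial_{\mathbf n}\phi_j|_{\Gamma_1}$. For some $G$ independent of $z^0$ and $\nu$,*
$$\|z(t)\|\le G\big(e^{-\omega t}\|z^0\|+\sup|\nu|\big)\qquad(t\ge0).$$

*Proof.* Put $z_k=z(kT)$ and $e_k=\|\hat z_k-z(kT+\tau)\|$. Let $\eta=0$ for the full input and $\eta=\eta_n$ for the projected input. During actuation, compare $z$ with the solution that starts from $\hat z_k$ under the same input. Theorem 12 and Gronwall's inequality give

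$$\|\hat z_k\|\le e^{L\tau}\|z_k\|+e_k,\qquad\|z_{k+1}\|\le e^{L\tau_c}e_k+\eta\|\hat z_k\|,\tag{3.5}$$

$$\sup_{kT\le t\le(k+1)T}\|z(t)\|\le Ce^{LT}K_{\tau_c}(\|z_k\|+e_k).\tag{3.6}$$

(i) Take $\tau=\tau_c=T/2$ and the full input. Use the exact fit in the last part of Theorem 9, and set $\hat z_k=0$ if no fit exists. When $\nu=0$ a fit exists, and $e_k=0$. Hence $z_k=0$ for $k\ge1$. The assertions follow from (3.5), (3.6) and Theorem 12.

(ii) Use instead the observer with the data of Lemma 8(1). Then $e_k\le3K\sup|\nu|$ by (2.14), so (i) still holds when $\nu=0$. By (3.5), $\|z_k\|\le3Ke^{LT}\sup|\nu|$ for $k\ge1$. Now apply (3.6). The explicit gain follows from Theorem 7.

(iii) Take $\tau_c=1$. We choose admissible data with finite $\mathcal Z$ and
$$3e^L\varepsilon\le\tfrac12e^{-\omega(\tau+1)}.$$
Under (J), take $\tau=1$ and use Lemma 8(2). Under (C), use Lemma 8(3) with $\tau$ large, which is possible because $\omega<\lambda_1(\Omega_1)-L$.

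Next choose $n$ with $\eta_n(e^{L\tau}+3\varepsilon)\le\frac12e^{-\omega T}$. By (2.14) and (3.5),
$$\|z_{k+1}\|\le e^{-\omega T}\|z_k\|+3K(e^L+\eta_n)\sup|\nu|.$$
Iterate this inequality and apply (3.6). ∎

## 4. Illustrative Example

Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$, and measure on the single flat cut
$$\Sigma=\Omega\cap\{x_1=b\},\qquad0\le b<1.$$
This partition has two cells, so it violates the volume hypothesis of [1] once $L$ is large. The cut meets the sphere at the angle $\theta=\arccos b$.

- For $b=0$, Proposition 10 gives a linear $f$ that no output feedback stabilizes.
- For every rational $b\in(0,1)$ other than $\frac12$, the ratio $\theta/\pi$ is irrational. Otherwise $2b=2\cos\theta$ would be a rational algebraic integer, hence an integer. So Theorem 13(i) and (iii) apply for every $L$.
- For almost every $b$, condition (1.3) holds, and Theorem 13(ii) applies with its explicit gain.

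In the last two cases, only an arbitrarily small part of the cut near one point of its rim needs to be measured.

## 5. Conclusion

For a known globally Lipschitz nonlinearity and $d\ge2$, one sensor junction whose angle is an irrational multiple of $\pi$ suffices for global boundary output feedback stabilization. Its location and size need not depend on the Lipschitz constant. The gains do depend on it, as do the numbers of point sensors and actuators in Theorem 13(iii).

Two questions remain open here.

1. Is Brjuno's condition necessary for (2.12) with $\varepsilon=0$, uniformly over bounded time-dependent potentials?
2. Can the noise gain $\exp(C(T^{-3}+L))$ be lowered, and can the observer be realized by an explicit output injection?

## References

[1] K. Liu, H.-C. Zhou, Z.-J. Han, X. Peng. Observer design and boundary output feedback stabilization for semilinear parabolic system over general multidimensional domain. arXiv:2601.11948, 2026.

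[2] V. Barbu. Boundary stabilization of equilibrium solutions to parabolic equations. *IEEE Trans. Automat. Control* 58 (2013), 2416–2420.

[3] I. Munteanu. Stabilisation of parabolic semilinear equations. *Internat. J. Control* 90 (2017), 1063–1076.

[4] H. Lhachemi, I. Munteanu, C. Prieur. Boundary output feedback stabilization for 2-D and 3-D parabolic equations. *Automatica* 176 (2025), 112259.

[5] R. Katz, E. Fridman. Global stabilization of a 1D semilinear heat equation via modal decomposition and direct Lyapunov approach. *Automatica* 149 (2023), 110809.

[6] H. Lhachemi, C. Prieur. Global output feedback stabilization of semilinear reaction-diffusion PDEs. *IFAC-PapersOnLine* 55(26) (2022), 53–58.

[7] J. Apraiz, L. Escauriaza, G. Wang, C. Zhang. Observability inequalities and measurable sets. *J. Eur. Math. Soc.* 16 (2014), 2433–2475.

[8] A. W. Green, K. Le Balc'h, J. Martin, M.-A. Orsoni. On the dimension of observable sets for the heat equation. Preprint, 2024.

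[9] X. Zhu. Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials. arXiv:2610.05704, 2026.

[10] M. Wang, C. Zhang. Observability from measurable sets for heat equations with bounded space-time potentials. arXiv:2611.16811, 2026.

[11] L. Chen, H. Liu, H. Liu. Boundary spectral inequalities from measurable sets on $W^{2,\infty}$ manifolds and their applications. arXiv:2608.21039, 2026.

[12] S.-Y. Cheng. Eigenfunctions and nodal sets. *Comment. Math. Helv.* 51 (1976), 43–55.

[13] A. Fernández-Bertolin, K. Gröchenig, P. Jaming. From Heisenberg uniqueness pairs to properties of the Helmholtz and Laplace equations. *J. Math. Anal. Appl.* 469 (2019), 202–219.

[14] S. Dolecki. Observability for the one-dimensional heat equation. *Studia Math.* 48 (1973), 291–305.

[15] A. D. Brjuno. Analytical form of differential equations. *Trans. Moscow Math. Soc.* 25 (1971), 131–288.

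[16] E. Fernández-Cara, E. Zuazua. The cost of approximate controllability for heat equations: the linear case. *Adv. Differential Equations* 5 (2000), 465–514.

[17] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type.* AMS, 1968.

[18] L. Escauriaza, S. Vessella. Optimal three cylinder inequalities for solutions to parabolic equations with Lipschitz leading coefficients. *Contemp. Math.* 333 (2003), 79–87.

[19] L. Bakri. Quantitative uniqueness for Schrödinger operator. *Indiana Univ. Math. J.* 61 (2012), 1565–1580.

[20] C.-C. Poon. Unique continuation for parabolic equations. *Comm. Partial Differential Equations* 21 (1996), 521–539.

[21] X.-Y. Chen. A strong unique continuation theorem for parabolic equations. *Math. Ann.* 311 (1998), 603–630.

[22] G. Lebeau, L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20 (1995), 335–356.

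[23] H. Michalska, D. Q. Mayne. Moving horizon observers and observer-based control. *IEEE Trans. Automat. Control* 40 (1995), 995–1006.

[24] A. Logunov, E. Malinnikova. Quantitative propagation of smallness for solutions of elliptic equations. *Proc. ICM 2018*, Vol. III.

[25] E. Fernández-Cara, E. Zuazua. Null and approximate controllability for weakly blowing up semilinear heat equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 17 (2000), 583–616.
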